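# Bisimulation and Composition of Interval Markov Decision Processes: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Hermanns and Turrini (arXiv:1607.08484) state that cooperative probabilistic bisimilarity of finite interval MDPs is a congruence for interleaving and for a synchronous product whose last step folds all transitions into intervals. The synchronous half of this result is false, and we refute it with components of at most two states. We prove the interleaving half at full strength by a single identity between polytopes. The same argument proves the synchronous half once the folding step is removed. For the original, folded product we find the exact hypothesis: two models have bisimilar products with every third model if and only if their lower and upper transition probabilities are jointly bisimilar as weights.

*Keywords:* Interval MDP, Probabilistic Bisimulation, Congruence, Parallel Composition

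## 1. Introduction

An *interval Markov decision process* (IMDP) resolves each step in three stages. A scheduler picks an action, nature picks a distribution within the intervals attached to that action, and chance picks the successor. Such models describe concurrent randomized systems whose probabilities are known only approximately.

The state space of a concurrent system grows exponentially with the number of components, so one would like to shrink the components before composing them. *Bisimilarity* justifies this when it is a congruence for the composition operator. The main result of Hashemi, Hermanns and Turrini [7] asserts the implication

$$
\mathfrak I_1\sim_c\mathfrak I_2\quad\Longrightarrow\quad \mathfrak I_1\circ\mathfrak I_3\sim_c\mathfrak I_2\circ\mathfrak I_3 \tag{$*$}
$$

for finite IMDPs and cooperative bisimilarity $\sim_c$. Here $\circ$ is either a synchronous product $\otimes$ [7, Thm. 2] or interleaving [7, Thm. 3]. The product $\otimes$ unfolds both operands into probabilistic automata (PAs), multiplies these, and folds the outcome back into intervals.

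This paper looks for the simplest proof of $(*)$. **The result cannot be proved in full as stated, because $(*)$ is false for $\otimes$** (Theorem 1). We prove the following instead.

- For the synchronous product *without the folding step*, $(*)$ holds for all finite IMDPs (Theorem 2).
- For $\otimes$ itself, the conclusion of $(*)$ holds for every $\mathfrak I_3$ exactly when $\mathfrak I_1$ and $\mathfrak I_2$ are related by a bisimulation that compares sums of lower and upper probabilities (Theorem 3).
- For interleaving, $(*)$ holds exactly as stated in [7] (Theorem 4).

The proofs in [7] split individual transitions into convex combinations, match the pieces, and reassemble them. The synchronous case also passes through a second bisimilarity, a proposition and four lemmas. We instead project the whole set of transitions of a state onto equivalence classes. Projection commutes with products and convex hulls, so Theorems 2 and 4 each reduce to one displayed line. None of our theorems depends on a cited result.

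**Related work.** Interval specifications of probabilistic processes go back to Jonsson and Larsen [8]. Products of interval constraints need not be interval constraints, which is why Abstract PAs [4] admit more general ones. Hashemi, Hatefi and Krčál [5] introduced $\sim_c$, and its compositionality was studied in [6] before being revisited in [7]. Testing bisimilarity by comparing projected polytopes is due to [3] for PAs and to [5] for IMDPs. The description of such polytopes by summed interval bounds, our Lemma 4, is also used in [5].

The witness relation in our congruence proofs is the classical one, used in [7, 11]. Theorem 2 is in substance Segala's congruence theorem [11], read for IMDPs. That an operator preserves bisimilarity when it commutes with maps of states is a principle of Turi and Plotkin [12]. Our short proofs are elementary instances of it.

Closest to our counterexample is the work of Mertens, Quatmann and Katoen [10]. They show that an interval relaxation of parallel composition invalidates assume-guarantee reasoning, and they recover sound rules with a convexity-preserving composition. Composition by multiplying interval bounds appears in [9]. The relation in Theorem 3 is weighted bisimulation [1] for two weight functions at once, and lumping lower and upper bounds together is known for uncertain continuous-time chains [2]. We know of no earlier statement of Theorem 1 or of the necessity part of Theorem 3.

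**Organization of the paper.** Sections 2 and 3 fix the models and the bisimulation. Section 4 treats synchronous composition. Section 5 treats interleaving and can be read directly after Section 3. Section 6 concludes.

## 2. Preliminaries

Let $X$ and $Y$ be finite sets. We write $\Delta(X)$ for the probability distributions on $X$, $\delta_x$ for the Dirac distribution at $x$, $\mathrm{CH}$ for convex hull, and $\mathrm{Ext}$ for the set of extreme points. For $\alpha\in\mathbb R^X$, $\beta\in\mathbb R^Y$ and $C\subseteq X$, put

$$
\alpha(C)=\sum_{x\in C}\alpha(x),\qquad (\alpha\times\beta)(x,y)=\alpha(x)\beta(y).
$$

For an equivalence relation $\mathcal R$ on $X$, the *projection* $[\alpha]_{\mathcal R}$ is the vector $C\mapsto\alpha(C)$ on $X/\mathcal R$. On sets of vectors, both $\times$ and $[\,\cdot\,]_{\mathcal R}$ act elementwise.

Let $\mathcal R'=\mathcal R\times\mathrm{Id}_Y$ be the equivalence on $X\times Y$ whose classes are the sets $C\times\{y\}$ with $C\in X/\mathcal R$. Distributivity and the linearity of projection give

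$$
[\alpha\times\beta]_{\mathcal R'}=[\alpha]_{\mathcal R}\times\beta,\qquad [\mathrm{CH}(P)]_{\mathcal R'}=\mathrm{CH}([P]_{\mathcal R'}). \tag{1}
$$

### 2.1. Interval Markov Decision Processes

**Definition 1.** An *IMDP* $\mathfrak I=(S,\bar s,\mathcal A,\mathtt{AP},L,I)$ consists of finite sets $S$, $\mathcal A$, $\mathtt{AP}$ of states, actions and atomic propositions, an initial state $\bar s$, a labelling $L\colon S\to2^{\mathtt{AP}}$, and closed intervals $I(s,a,u)\subseteq[0,1]$ for $s,u\in S$ and $a\in\mathcal A$. An action $a$ is *enabled* at $s$, written $a\in\mathcal A(s)$, if some $I(s,a,u)$ differs from $[0,0]$. Each state must enable an action, and each enabled action must have a nonempty polytope of *feasible* distributions

$$
\mathcal P^{s,a}=\{\mu\in\Delta(S)\mid \mu(u)\in I(s,a,u)\text{ for all }u\in S\}.
$$

The *steps* of $s$ are the distributions that scheduler and nature can produce together. They form the polytope

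$$
\mathcal P(s)=\mathrm{CH}\Big(\bigcup_{a\in\mathcal A(s)}\mathcal P^{s,a}\Big).
$$

### 2.2. IMDPs and PAs

PAs are needed only to define the synchronous products. A PA has states, an initial state and labels as above, together with a finite set $T(s)\subseteq\Delta(S)$ of transitions at each state. These sets will always be nonempty. We recall three constructions from [7, Defs. 3, 6 and 7].

- The *unfolding* $\mathtt{UF}(\mathfrak I)$ is the PA with $T(s)=\bigcup_{a\in\mathcal A(s)}\mathrm{Ext}(\mathcal P^{s,a})$. Thus $\mathrm{CH}(T(s))=\mathcal P(s)$.
- The *product* of two PAs has pairs $(s,r)$ as states, the pair of initial states as initial state, labels $L(s)\cup L(r)$, and transitions $\mu\times\nu$ for $\mu\in T(s)$ and $\nu\in T(r)$.
- The *folding* $\mathtt F$ turns a PA into an IMDP with one action $f$, where $I(s,f,u)$ is the range of $\mu(u)$ over $\mu\in\mathrm{CH}(T(s))$.

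We allow unreachable states, since deleting them does not affect bisimilarity of initial states.

## 3. Probabilistic Bisimulation for Interval MDPs

**Definition 2** ([5, 7])**.** An equivalence $\mathcal R$ on the states of an IMDP is a *probabilistic bisimulation* if, whenever $s\,\mathcal R\,t$, we have $L(s)=L(t)$ and each $\mu\in\mathcal P(s)$ has a match $\mu'\in\mathcal P(t)$ with $[\mu]_{\mathcal R}=[\mu']_{\mathcal R}$. We write $\mathfrak I_1\sim_c\mathfrak I_2$ if such a relation on the disjoint union of $\mathfrak I_1$ and $\mathfrak I_2$ relates their initial states.

In a disjoint union, vectors on either summand are extended by zero.

**Lemma 1** (cf. [5, Prop. 1])**.** *An equivalence $\mathcal R$ is a probabilistic bisimulation if and only if $L(s)$ and $[\mathcal P(s)]_{\mathcal R}$ depend only on the class of $s$.*

*Proof.* The matching condition says $[\mathcal P(s)]_{\mathcal R}\subseteq[\mathcal P(t)]_{\mathcal R}$, and $\mathcal R$ is symmetric. ∎

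Every operator $\circ$ in this paper forms states, initial state and labels as the PA product does. With $S=S_1\uplus S_2$, the disjoint union of $\mathfrak I_1\circ\mathfrak I_3$ and $\mathfrak I_2\circ\mathfrak I_3$ therefore has state set $S\times S_3$.

**Lemma 2.** *Let $\mathcal R$ be an equivalence on $S$ that respects labels and relates $\bar s_1$ to $\bar s_2$, and let $\mathcal R'=\mathcal R\times\mathrm{Id}_{S_3}$. If $[\mathcal P(s,r)]_{\mathcal R'}$ depends only on $r$ and the class of $s$, then $\mathfrak I_1\circ\mathfrak I_3\sim_c\mathfrak I_2\circ\mathfrak I_3$.*

*Proof.* The equivalence $\mathcal R'$ relates the initial states and respects the labels $L(s)\cup L(r)$. Apply Lemma 1. ∎

All our operators are symmetric up to renaming, so results about the left operand hold for the right one too.

## 4. Synchronous Composition of IMDPs

**Definition 3.** Let $\mathfrak P$ be the product of the PAs $\mathtt{UF}(\mathfrak I)$ and $\mathtt{UF}(\mathfrak J)$.

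- The *folded product* is $\mathfrak I\otimes\mathfrak J=\mathtt F(\mathfrak P)$. This is the synchronous product of [7, Def. 10].
- The *exact product* $\mathfrak I\boxtimes\mathfrak J$ is $\mathfrak P$ itself, read as an IMDP. Each transition $\rho\in T(s,r)$ becomes a separate action, enabled only at $(s,r)$, with the point intervals $[\rho(u,v),\rho(u,v)]$.

Since $\times$ is bilinear, the transitions of $\mathfrak P$ satisfy

$$
\mathrm{CH}(T(s,r))=\mathrm{CH}\big(\mathcal P(s)\times\mathcal P(r)\big). \tag{2}
$$

### 4.1. The Folded Product Does Not Preserve Bisimilarity

For $n\ge2$, the *coin* $\mathfrak C_n$ has states $x$ (initial) and $y$, with $L(x)=\{p\}$ and $L(y)=\emptyset$. It has one action, which from either state leads to $x$ with probability exactly $1/n$ and to $y$ with probability exactly $1-1/n$.

**Theorem 1.** *There are IMDPs $\mathfrak I_1\sim_c\mathfrak I_2$, with two states and one state respectively, such that $\mathfrak I_1\otimes\mathfrak C_2\not\sim_c\mathfrak I_2\otimes\mathfrak C_2$.*

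*Proof.* Both models have one action and empty labels. Let $\mathfrak I_1$ have states $u_1$ (initial) and $u_2$, with all intervals $[0,1]$. Let $\mathfrak I_2$ have one state, with loop interval $[1,1]$. The equivalence with a single class shows $\mathfrak I_1\sim_c\mathfrak I_2$.

Each state of $\mathtt{UF}(\mathfrak I_1)$ has the transitions $\delta_{u_1}$ and $\delta_{u_2}$. Each state of its product with the coin therefore has the two transitions

$$
\tfrac12\delta_{(u_1,x)}+\tfrac12\delta_{(u_1,y)}\qquad\text{and}\qquad \tfrac12\delta_{(u_2,x)}+\tfrac12\delta_{(u_2,y)}.
$$

Folding assigns the interval $[0,\frac12]$ to all four successors. Hence $\frac12\delta_{(u_1,x)}+\frac12\delta_{(u_2,x)}$ is a step of the initial state of $\mathfrak I_1\otimes\mathfrak C_2$, and it reaches label $p$ with probability $1$.

Every step of $\mathfrak I_2\otimes\mathfrak C_2$ reaches $p$ with probability $\frac12$. In any bisimulation the states labelled $p$ form a union of classes, so the step above has no match. ∎

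All states in this example are reachable, and the PCTL formula $\mathsf P_{\le1/2}(\mathsf X\,p)$ separates the two products.

**Remark 1.** The faulty step in [7] is Lemma 5, which claims that folding preserves bisimilarity. Its proof takes the upper bound of a class $C$ after folding to be $\max_\mu\sum_{u\in C}\mu(u)$. Folding works state by state, however, and gives $\sum_{u\in C}\max_\mu\mu(u)$. For $C=\{(u_1,x),(u_2,x)\}$ these numbers are $\frac12$ and $1$. Other intervals would not help, since a single action that admits both displayed transitions needs all four intervals to contain $[0,\frac12]$.

### 4.2. The Exact Product Preserves Bisimilarity

**Theorem 2.** *For all IMDPs $\mathfrak I_1,\mathfrak I_2,\mathfrak I_3$, if $\mathfrak I_1\sim_c\mathfrak I_2$, then $\mathfrak I_1\boxtimes\mathfrak I_3\sim_c\mathfrak I_2\boxtimes\mathfrak I_3$.*

*Proof.* Let $\mathcal R$ witness $\mathfrak I_1\sim_c\mathfrak I_2$. The steps of $(s,r)$ form the set (2), so by (1),

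$$
[\mathcal P(s,r)]_{\mathcal R'}=\mathrm{CH}\big([\mathcal P(s)]_{\mathcal R}\times\mathcal P(r)\big).
$$

By Lemma 1, the right side depends only on $r$ and the class of $s$. Lemma 2 applies. ∎

The exact product has the same states as the folded one. It may have exponentially many actions, one for each transition of the intermediate PA in the construction of [7].

### 4.3. When the Folded Product Can Be Used

We now keep the operator $\otimes$ and determine the hypothesis that it requires. Define the *lower* and *upper probabilities* of a state $s$ by

$$
\ell_s(u)=\min_{\mu\in\mathcal P(s)}\mu(u),\qquad h_s(u)=\max_{\mu\in\mathcal P(s)}\mu(u).
$$

As for any vector, $\ell_s(C)$ and $h_s(C)$ denote sums over $u\in C$. In particular, $h_s(C)$ can exceed $1$. For vectors $0\le\alpha\le\beta$, compared entrywise, let $B(\alpha,\beta)$ be the set of distributions $\mu$ with $\alpha\le\mu\le\beta$.

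**Definition 4.** An equivalence $\mathcal R$ is a *bound bisimulation* if $L(s)$, $[\ell_s]_{\mathcal R}$ and $[h_s]_{\mathcal R}$ depend only on the class of $s$. We write $\mathfrak I_1\approx\mathfrak I_2$ if a bound bisimulation on their disjoint union relates the initial states.

**Lemma 3.** *In a folded product, $\mathcal P(s,r)=B(\ell_s\times\ell_r,\;h_s\times h_r)$.*

*Proof.* The interval of a successor $(u,v)$ is the range of $\rho(u,v)$ as $\rho$ runs over the set (2). Its endpoints are thus the extreme values of $\mu(u)\nu(v)$ for $\mu\in\mathcal P(s)$ and $\nu\in\mathcal P(r)$. The two factors are nonnegative and vary independently, so the endpoints are $\ell_s(u)\ell_r(v)$ and $h_s(u)h_r(v)$. ∎

**Lemma 4.** *For $0\le\alpha\le\beta$ and any equivalence $\mathcal R$, we have $[B(\alpha,\beta)]_{\mathcal R}=B([\alpha]_{\mathcal R},[\beta]_{\mathcal R})$.*

*Proof.* Summing over classes gives "$\subseteq$". For $\eta$ in the right side, write $\eta(C)=(1-\theta_C)\alpha(C)+\theta_C\beta(C)$ with $\theta_C\in[0,1]$. Setting $\mu(u)=(1-\theta_C)\alpha(u)+\theta_C\beta(u)$ for $u\in C$ gives an element of $B(\alpha,\beta)$ that projects to $\eta$. ∎

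**Theorem 3.** *Let $\mathfrak I_1$ and $\mathfrak I_2$ be IMDPs, let $n=|S_1|+|S_2|$, and choose the proposition $p$ of $\mathfrak C_n$ outside $\mathtt{AP}_1\cup\mathtt{AP}_2$. The following are equivalent:*

- *(i) $\mathfrak I_1\approx\mathfrak I_2$;*
- *(ii) $\mathfrak I_1\otimes\mathfrak I_3\sim_c\mathfrak I_2\otimes\mathfrak I_3$ for every IMDP $\mathfrak I_3$;*
- *(iii) $\mathfrak I_1\otimes\mathfrak C_n\sim_c\mathfrak I_2\otimes\mathfrak C_n$.*

*Proof.* (i)⇒(ii). Let $\mathcal R$ witness (i). Lemmas 3 and 4 and equation (1) give

$$
[\mathcal P(s,r)]_{\mathcal R'}=B\big([\ell_s]_{\mathcal R}\times\ell_r,\;[h_s]_{\mathcal R}\times h_r\big).
$$

This depends only on $r$ and the class of $s$, so Lemma 2 applies.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $\mathcal Q$ witness (iii). On $S=S_1\uplus S_2$, define $s\,\mathcal R\,t$ by $(s,x)\,\mathcal Q\,(t,x)$. This equivalence relates $\bar s_1$ to $\bar s_2$. As $p$ is a new proposition, $\mathcal R$ respects labels, and $C\times\{x\}$ is a class of $\mathcal Q$ for each class $C$ of $\mathcal R$. We claim that

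$$
\min_{\rho\in\mathcal P(s,x)}\rho(C\times\{x\})=\frac{\ell_s(C)}n,\qquad \max_{\rho\in\mathcal P(s,x)}\rho(C\times\{x\})=\frac{h_s(C)}n. \tag{3}
$$

By Lemma 1 for $\mathcal Q$, the left sides depend on $s$ only through its $\mathcal R$-class. So (3) shows that $\mathcal R$ is a bound bisimulation.

By Lemma 3, $\rho(C\times\{x\})$ always lies between the two claimed values. To attain them, let $\alpha$ be $\ell_s$ or $h_s$. For each of the $n$ states $w\in S$, choose $\mu_w\in\mathcal P(s)$ with $\mu_w(w)=\alpha(w)$, and put

$$
\rho(u,x)=\frac1n\,\mu_u(u),\qquad \rho(u,y)=\frac1n\sum_{w\ne u}\mu_w(u).
$$

The total mass of $\rho$ is $\frac1n\sum_w\mu_w(S)=1$. Each $\mu_w(u)$ lies in the interval $J_u=[\ell_s(u),h_s(u)]$, so $\rho(u,x)\in\frac1nJ_u$ and $\rho(u,y)\in\frac{n-1}nJ_u$. Hence $\rho\in\mathcal P(s,x)$ by Lemma 3. Finally, $\rho(C\times\{x\})=\alpha(C)/n$, which proves (3). ∎

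## 5. Interleaved Composition

**Definition 5** ([7, Def. 11])**.** The actions of the *interleaving* $\mathfrak I\parallel\mathfrak J$ are those of $\mathfrak I$ and those of $\mathfrak J$, made disjoint. At a state $(s,r)$, an action $a$ of $\mathfrak I$ gives each successor $(u,r)$ the interval $I_{\mathfrak I}(s,a,u)$. An action $b$ of $\mathfrak J$ gives each successor $(s,v)$ the interval $I_{\mathfrak J}(r,b,v)$. All other intervals are $[0,0]$.

**Theorem 4** ([7, Thm. 3])**.** *For all IMDPs $\mathfrak I_1,\mathfrak I_2,\mathfrak I_3$, if $\mathfrak I_1\sim_c\mathfrak I_2$, then $\mathfrak I_1\parallel\mathfrak I_3\sim_c\mathfrak I_2\parallel\mathfrak I_3$.*

*Proof.* Let $\mathcal R$ witness $\mathfrak I_1\sim_c\mathfrak I_2$. The feasible sets at $(s,r)$ are $\mathcal P^{s,a}\times\delta_r$ for $a\in\mathcal A(s)$ and $\delta_s\times\mathcal P^{r,b}$ for $b\in\mathcal A(r)$. Taking their convex hull and applying (1) gives

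$$
[\mathcal P(s,r)]_{\mathcal R'}=\mathrm{CH}\Big(\big([\mathcal P(s)]_{\mathcal R}\times\delta_r\big)\cup\big([\delta_s]_{\mathcal R}\times\mathcal P(r)\big)\Big).
$$

The class of $s$ determines $[\delta_s]_{\mathcal R}$ and, by Lemma 1, also $[\mathcal P(s)]_{\mathcal R}$. Lemma 2 applies. ∎

## 6. Concluding Remarks

Interleaving and the exact synchronous product preserve cooperative bisimilarity for the same reason. Their steps are built from products, unions and convex hulls, all of which commute with projection onto classes. Folding into intervals does not commute with projection, and the synchronous congruence theorem of [7] fails as a result. One can either drop the folding step and keep $\sim_c$, or keep the folding step and replace components only by bound-bisimilar ones. By Theorem 3, no weaker condition guarantees bisimilar folded products with every other component.
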